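\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tbin}{\tau_{\mathrm{bin}}}
\newcommand{\tpart}{\tau_{\mathrm{part}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{On Centering Indicators and Partial Centering\\ for Vector Hierarchical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a balanced two-level Gaussian model with effects of dimension $\ell\ge2$, known covariance matrices and a flat prior on the mean. Each component may be centered, non-centered, or partially centered with a weight in $[0,1]$. Suppose that some weights give the two-block Gibbs sampler a convergence rate of at most $\rho\in(0,1)$, and let $\Lambda=\{(1+\sqrt\rho)/(1-\sqrt\rho)\}^{\ell-1}$. We show that rounding the weights at a suitable threshold gives a relaxation time of at most a universal constant times $\Lambda$. We also construct such models in which every $0$--$1$ choice has relaxation time at least $\Lambda/(12\ell^2)$. The best weights solve a semidefinite program, whereas the best $0$--$1$ relaxation time is NP-hard to approximate within a factor $2^\ell$.
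\end{abstract}

\section{Introduction}

In their discussion of \citet{ZR}, \citet{YL} carried the multigrid analysis of Gibbs samplers over to the model
\begin{equation}\label{basic}
\vec y_{ij}=\vec\mu+\vec a_i+\vec\epsilon_{ij}\in\mathbb{R}^\ell,\qquad i\in[1:I],\ j\in[1:J],
\end{equation}
with Gaussian effects and errors. We refer to their article as ``Y\&L''. They noticed that the centering and the non-centering parametrizations can both be slow once $\ell>1$. For diagonal covariance matrices they proposed a \emph{centering indicator}, which decides for each component whether to center it and restores the rate bound $1/2$. For general covariance matrices they suggested relaxing the indicator to a continuous vector of weights.

We ask how much this relaxation can gain. Experience with scalars suggests that it gains little. There the best weight gives rate $0$, and the better of the two endpoints gives rate at most $1/2$ \citep{PRS03}, so the relaxation time $1/(1-\text{rate})$ improves by a factor of at most two. With correlated components the gain can be exponential, and we find the base exactly. Among models \eqref{basic} with known covariances and a flat prior on $\vec\mu$ in which some weight vector has rate at most $\rho\in(0,1)$, the worst relaxation time of the \emph{best} indicator is
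\[
\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^{\ell-1},
\]
up to a factor $O(\ell^2)$ (Theorem~\ref{thm:main}). For example, there is a model with $\ell=15$ in which partial centering has rate at most $1/2$, while all $2^{15}$ indicators have relaxation time above $2\times10^7$.

Both kinds of parametrization have a history. \citet{MvD} used a binary working vector to decide which random effects to rescale in the EM algorithm. \citet{GMH} optimize one weight in $[0,1]$ per variable, as a continuous relaxation of the choice between centering and non-centering. If a full matrix of weights is allowed, the two blocks of a Gaussian model can be made independent \citep{PRS07}; see \citet{WLST} for a recent application. Our question concerns component-wise weights, and we know of no earlier bound on the gap between the two optima for general covariance matrices.

The reason for the exponential gap is that a diagonal matrix of weights is not self-adjoint in the geometry of the posterior. Rounding the weights replaces this matrix by one of its spectral projections, and all the useful projections may be huge. The problem is thus related to well-conditioned block diagonalization \citep{Demmel,Gu}. Our upper bound uses the theorem of \citet{CP} and the established method of estimating functions of a matrix by bounded analytic interpolation \citep{Nikolski,SZ}.

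We write $\Id$ for an identity matrix, $\one$ for a vector of ones, $e_j$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For a square matrix $A$, we put $A[v]=v^*Av$ and denote the adjugate by $\adj A$. The \emph{numerical range} of $A$ is the set of values $A[v]$ over complex unit vectors $v$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants, which in particular do not depend on $\ell$ or $\rho$.

\section{Component-wise Centering in Vector Models}

\subsection{Model and convergence rate}

Fix a weight vector $c\in[0,1]^\ell$ and let $C=\diag(c)$. Substituting $\vec\gamma_i=\vec a_i+C\vec\mu$ in \eqref{basic} gives the following form of Model S2m of Y\&L.

\vspace{2mm}\noindent
{\bf Model S2m} (Symmetric two-level model with \textbf{component-wise partial centering}). \textit{Suppose
\begin{equation}
\vec y_{ij}\sim\mathcal N\big((\Id-C)\vec\mu+\vec\gamma_i,\Sigma_e\big),\quad \vec\gamma_i\sim\mathcal N(C\vec\mu,\Sigma_a),\quad i\in[1:I],\ j\in[1:J],
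\end{equation}
with conditionally independent draws at each level. The $\ell\times\ell$ matrices $\Sigma_a,\Sigma_e$ are known and positive definite, and $\vec\mu$ has a flat prior.}

\vspace{2mm}\noindent
{\bf Sampler GS($c$)} \textit{Alternate between the following steps.\\
1. Draw $\vec\mu$ given $\vec\gamma_1,\dots,\vec\gamma_I$ and the data;\\
2. Draw $\vec\gamma_1,\dots,\vec\gamma_I$ given $\vec\mu$ and the data.}
\vspace{2mm}

The choices $c=0$ and $c=\one$ are non-centering and centering. An \emph{indicator} is a vector $b\in\{0,1\}^\ell$. Let $\rho(c)$ be the $L^2$-convergence rate of GS($c$) and $\tau(c)=1/(1-\rho(c))$ its relaxation time. Put
\[
P=I\Sigma_a^{-1},\qquad E=IJ\Sigma_e^{-1},\qquad H=(P^{-1}+E^{-1})^{-1}.
\]
For any $I$ and $J$, every pair of positive definite matrices $P,E$ arises in this way. Completing the square shows that
\begin{equation}\label{parallel}
H[v]=\min_{u+u'=v}\big(P[u]+E[u']\big).
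\end{equation}

\begin{Lemma}\label{lem:rate}
Let $Q_c=CPC+(\Id-C)E(\Id-C)$. Then $\tau(c)=\max_{v\neq0}Q_c[v]/H[v]$.
\end{Lemma}

\begin{proof}
The rate of a two-block Gaussian Gibbs sampler is the squared maximal correlation between the blocks, and this is attained by linear functions \citep{LWK,RS}. The posterior precision of $\vec\mu$ is $H$ marginally and $Q_c$ given the $\vec\gamma_i$. Hence $1-\rho(c)=\min_{w\ne0}Q_c^{-1}[w]/H^{-1}[w]=1/\lambda_{\max}(H^{-1}Q_c)$.
\end{proof}

\noindent{\it Remark.} Continuous weights do not restore a constant rate bound, even for $\ell=2$. Let $P$ and $E$ have eigenvalues $(N,1)$ and $(1,N)$, respectively, in the basis $f_\pm=(1,\pm1)^\top/\sqrt2$. Then $H\preceq\Id$. With $\bar c=(c_1+c_2)/2$ we have $Q_c[f_+]\ge N\bar c^2$ and $Q_c[f_-]\ge N(1-\bar c)^2$, so $\tau(c)\ge N/4$ for all $c$. We therefore measure the indicators against the rate that the weights achieve.

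\subsection{The gap between the two optima}

Define
\[
\tbin=\min_{b\in\{0,1\}^\ell}\tau(b),\qquad \tpart=\min_{c\in[0,1]^\ell}\tau(c),\qquad
F_\ell(\rho)=\sup\Big\{\tbin:\ \tpart\le\frac1{1-\rho}\Big\},
\]
where the supremum is over all instances of Model S2m in dimension $\ell$. We encode $\rho\in(0,1)$ by numbers $h>0$ and $R>1$ such that
\begin{equation}\label{hR}
\sqrt\rho=\tanh h,\quad R=e^h,\qquad\text{so that}\qquad \frac1{1-\rho}=\cosh^2h,\quad R^2=\frac{1+\sqrt\rho}{1-\sqrt\rho}.
\end{equation}

\begin{Theorem}\label{thm:main}
There is a universal constant $K$ such that, for all $\ell\ge2$ and $0<\rho<1$,
\begin{equation}\label{main}
\frac{1}{12(\ell-1)^2}\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^{\ell-1}\le F_\ell(\rho)\le K\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}\right)^{\ell-1}.
\end{equation}
Moreover, $F_\ell(\rho)\ge\ell^2\rho/K$.
\end{Theorem}

The upper bound follows from Theorem~\ref{thm:upper}, and the lower bounds are Theorem~\ref{thm:lower}. The factor $\ell^2$ between the two sides of \eqref{main} does not affect the following conclusions.

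\begin{Corollary}\label{cor}
The following hold for Model S2m with $\ell\ge2$.
\begin{enumerate}
\item[(a)] For fixed $\rho\in(0,1)$, $\lim_{\ell\to\infty}F_\ell(\rho)^{1/\ell}=(1+\sqrt\rho)/(1-\sqrt\rho)$.
\item[(b)] We always have $\tbin\le K(4\tpart)^{\ell-1}$. The exponent of $\tpart$ cannot be lowered, even if the constant is allowed to depend on $\ell$.
\item[(c)] For a sequence $\rho_\ell\in(0,1)$, the sequence $F_\ell(\rho_\ell)$ is bounded if and only if $\rho_\ell=O(\ell^{-2})$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Part (a) is immediate from \eqref{main}. For (b), use $\cosh^2h\le R^2\le4\cosh^2h$, letting $\rho\downarrow0$ when $\tpart=1$ and $\rho\uparrow1$ for the sharpness. Part (c) follows from the upper bound in \eqref{main} and from $F_\ell(\rho)\ge\ell^2\rho/K$.
\end{proof}

\section{Rounding the Weights}

The \emph{threshold roundings} of $c$ are the indicators $(1\{c_k>s\})_{k\le\ell}$ with $s\in\mathbb R$. There are at most $\ell+1$ of them, including $0$ and $\one$. We show that one of them always satisfies the upper bound in \eqref{main}.

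\subsection{Reduction to an ellipse}

We first collect four published results. Let
\[
\cE_h=\{\cos\theta:\ |\im\theta|\le h\}=\{x\in\mathbb C:\ |x-1|+|x+1|\le2\cosh h\}
\]
be the Bernstein ellipse, whose semi-axes are $\cosh h$ and $\sinh h$.

\begin{Lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
\item[(a)] \citep{CP} If the numerical range of a matrix $Y$ lies in $\cE_h$ and $f$ is analytic near $\cE_h$, then $\|f(Y)\|\le(1+\sqrt2)\max_{\cE_h}|f|$.
\item[(b)] (Minimal interpolation; \citealp[Chapter 8]{Duren}) Let $B$ be a finite Blaschke product with simple zeros $z_1,\dots,z_m$ in the unit disc, and let $w_1,\dots,w_m\in\mathbb C$. There is an $f$, analytic near the closed disc, with $f(z_k)=w_k$ and
\[
\max_{|z|\le1}|f(z)|=\sup_G\Big|\sum_kw_k\Res_{z_k}(G/B)\Big|.
\]
The supremum is over $G$ analytic near the closed disc with $\int_{|z|=1}|G|\,|dz|\le2\pi$.
\item[(c)] (Fej\'er--Riesz; \citealp[Theorem 3.13]{Duren}) If $G$ is bounded and analytic in the unit disc, the integral of $|G|$ along a diameter is at most half of its integral along the circle.
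\item[(d)] (Bernstein's inequality) A polynomial $p$ of degree $N$ satisfies $\max_{\cE_h}|p|\le e^{Nh}\max_{[-1,1]}|p|$.
\end{enumerate}
\end{Lemma}

Suppose that $\tau(c)\le\cosh^2h$. We change basis so that $H=\Id$. That is, we replace $P,E,C$ by $H^{-1/2}PH^{-1/2}$, $H^{-1/2}EH^{-1/2}$, $H^{1/2}CH^{-1/2}$, and keep the same letters. Then
\begin{equation}\label{hyp}
P^{-1}+E^{-1}\preceq\Id,\qquad P[Cv]+E[(\Id-C)v]\le\|v\|^2\cosh^2h\quad(v\in\mathbb C^\ell).
\end{equation}
The first relation is an equality in Model S2m, but we use this only in Section~\ref{sec:save}. The matrix $X=2C-\Id$ is diagonalizable, with eigenvalues $x_k=2c_k-1\in[-1,1]$.

\begin{Lemma}\label{lem:range}
Under \eqref{hyp}, the numerical range of $X$ lies in $\cE_h$.
\end{Lemma}

\begin{proof}
For a unit vector $v$, two applications of the Cauchy--Schwarz inequality give
\[
|v^*Cv|+|v^*(\Id-C)v|\le\sqrt{P^{-1}[v]\,P[Cv]}+\sqrt{E^{-1}[v]\,E[(\Id-C)v]}\le\cosh h.
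\]
The left side equals $(|1+X[v]|+|1-X[v]|)/2$.
\end{proof}

For $t\in(-1,1)$ different from all $x_k$, consider the threshold rounding $b^t=(1\{x_k>t\})_k$. On the spectrum of $X$, let $g_+(x)=2/(1+x)$ for $x>t$ and $g_-(x)=2/(1-x)$ for $x<t$, and let both functions be zero elsewhere. In the new basis $\diag(b^t)$ becomes $Cg_+(X)$, and $\Id-\diag(b^t)$ becomes $(\Id-C)g_-(X)$. Applying \eqref{hyp} to $g_+(X)v$ and to $g_-(X)v$ yields
\begin{equation}\label{round}
\tau(b^t)\le R^2\big(\|g_+(X)\|^2+\|g_-(X)\|^2\big).
\end{equation}

\subsection{Choosing the threshold}

\begin{Lemma}\label{lem:threshold}
Under \eqref{hyp}, there is a $t$ with $\tau(b^t)\lesssim R^{2\ell}$.
\end{Lemma}

\begin{proof}
\emph{Case 1: $R\le20$.} Let $\psi$ map the interior of $\cE_h$ conformally onto the unit disc. It extends conformally across the boundary. The substitution $G\mapsto(G\circ\psi)\psi'$ preserves residues and boundary integrals, so Lemma~\ref{lem:facts}(b) also holds on $\cE_h$. We take as nodes the $m\le\ell$ distinct eigenvalues $\cos\theta_k$ of $X$, and let $B$ be the corresponding Blaschke product composed with $\psi$. In the strip $|\im\theta|\le h$,
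\begin{equation}\label{blaschke}
|B(\cos\theta)|=\prod_{k=1}^m\prod_{\sigma=\pm1}\prod_{j\in\mathbb Z}\left|\tanh\frac{\pi(\theta-\sigma\theta_k-2\pi j)}{4h}\right|.
\end{equation}
Indeed, the difference of the logarithms of the two sides is harmonic, periodic, and zero on the boundary.

Since $\int_{\mathbb R}\log|\tanh s|\,ds=-\pi^2/4$, the mean of $\log|B(\cos\phi)|$ over $\phi\in(0,\pi)$ is $-mh$. The mean of $\log\sin^2\phi$ is $-\log4$. We can therefore fix $\phi\in(0,\pi)$ and $t=\cos\phi$ with
\begin{equation}\label{goodphi}
|B(t)|\sin^2\phi\ge R^{-\ell}/4.
\end{equation}
The domain $\Omega=\{\cos\theta:|\re\theta|<\phi,\ |\im\theta|<h\}$ contains exactly the eigenvalues above $t$. Its boundary consists of an arc of $\partial\cE_h$, on which $|B|=1$, and the cut $\Gamma=\{\cos(\phi+\mathrm iy):|y|\le h\}$. The quantity
\[
|\tanh(s+\mathrm iy)|^2=\frac{\cosh2s-\cos2y}{\cosh2s+\cos2y}
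\]
increases with $|y|\le\pi/4$, so \eqref{blaschke} gives $|B|\ge|B(t)|$ on $\Gamma$. On the closure of $\Omega$ we also have $|1+x|/2=|\cos(\theta/2)|^2\ge\cos^2(\phi/2)\ge\frac14\sin^2\phi$. Let $G$ be analytic near $\cE_h$ with $\int_{\partial\cE_h}|G|\,|dx|\le2\pi$. By the residue theorem and \eqref{goodphi},
\[
\Big|\sum_{k=1}^mg_+(\cos\theta_k)\Res_{\cos\theta_k}\frac GB\Big|
=\frac1{2\pi}\Big|\oint_{\partial\Omega}\frac{2G(x)\,dx}{(1+x)B(x)}\Big|
\le16R^\ell\Big(1+\frac1{2\pi}\int_\Gamma|G|\,|dx|\Big).
\]

To bound the last integral, put $\widetilde G(\theta)=G(\cos\theta)\,e^{-(\theta-\phi)^2}\sin\theta$. The map $z=\tanh\{\pi(\theta-\phi)/(4h)\}$ takes the strip to the disc and the segment $\re\theta=\phi$ to a diameter. The function $\widetilde G\,d\theta/dz$ is bounded because of the Gaussian factor. By Lemma~\ref{lem:facts}(c),
\[
\int_\Gamma|G|\,|dx|\le\int_{-h}^h|\widetilde G(\phi+\mathrm iy)|\,dy
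\le\frac12\int_{\im\theta=\pm h}|\widetilde G|\,|d\theta|
\le2\pi e^{h^2}\sup_{s\in\mathbb R}\sum_{j\in\mathbb Z}e^{-(s+2\pi j)^2}\lesssim1.
\]
Thus $g_+$ has an analytic interpolant $f$ with $\max_{\cE_h}|f|\lesssim R^\ell$. As $X$ is diagonalizable, $g_+(X)=f(X)$, and Lemmas~\ref{lem:facts}(a) and~\ref{lem:range} give $\|g_+(X)\|\lesssim R^\ell$. The same argument on the other side of $\Gamma$, where $|1-x|/2\ge\sin^2(\phi/2)$, bounds $g_-(X)$. Since $R\le20$, the claim follows from \eqref{round}.

\vspace{2mm}
\emph{Case 2: $R>20$.} Let $\omega(x)=\det(x\Id-X)$. Choose $t$ to maximize $(1-t^2)|\omega(t)|$ on $[-1,1]$, and call the maximum $M$. Put $\cE'=\cE_{h+1/\ell}$. On $\partial\cE'$ we have $|x|-3\ge\sinh h-3\ge R/3$ and $|1-x^2|\ge\sinh^2h$. Lemma~\ref{lem:facts}(d), applied to $(1-x^2)\omega(x)$, therefore gives
\begin{equation}\label{omega}
\max_{\partial\cE'}|\omega|\lesssim R^\ell M.
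\end{equation}
On the boundary of $D=\{\zeta:|\zeta|\le3,\ \re\zeta\ge t\}$ we have $|\zeta-x_k|\ge|t-x_k|$ for all $k$, and $|2/(1+\zeta)|\le4/(1-t^2)$. Cauchy's formula reads
\[
g_+(X)=\frac1{2\pi\mathrm i}\oint_{\partial D}\frac2{1+\zeta}\,\frac{\adj(\zeta\Id-X)}{\omega(\zeta)}\,d\zeta,
\]
and there is a symmetric formula for $g_-(X)$. With the maximum principle, these give
\begin{equation}\label{gadj}
\|g_\pm(X)\|\lesssim M^{-1}\max_{|\zeta|=3}\|\adj(\zeta\Id-X)\|.
\end{equation}
Now let $Y$ be any matrix with numerical range in $\cE'$, and let $\chi$ be its characteristic polynomial. By the Cayley--Hamilton theorem, $\adj(\zeta\Id-Y)=p(Y)$ with $p(x)=(\chi(x)-\chi(\zeta))/(x-\zeta)$. Hence Lemma~\ref{lem:facts}(a) gives
\begin{equation}\label{adj}
\|\adj(\zeta\Id-Y)\|\lesssim R^{-1}\max_{\partial\cE'}|\chi|,\qquad|\zeta|=3.
\end{equation}
Taking $Y=X$ and using \eqref{omega} and \eqref{gadj}, we obtain $\|g_\pm(X)\|\lesssim R^{\ell-1}$. The claim again follows from \eqref{round}.
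\end{proof}

\subsection{The sharp exponent for the symmetric model}\label{sec:save}

In Model S2m we can save one more factor $R^2$. If centering and non-centering are both slow, then $X$ has two orthogonal approximate left eigenvectors, and this effectively lowers the dimension by one.

\begin{Theorem}\label{thm:upper}
In Model S2m with $\ell\ge2$, suppose that $c\in[0,1]^\ell$ has $\rho(c)\le\rho\in(0,1)$, and define $R$ by \eqref{hR}. Then some threshold rounding $b$ of $c$ has $\tau(b)\lesssim R^{2(\ell-1)}$.
\end{Theorem}

\begin{proof}
For $R\le20$ this is Lemma~\ref{lem:threshold}. Let $R>20$ and keep the notation of Case 2. We have $\tau(\one)=\|P\|$ and $\tau(0)=\|E\|$. If either is at most $(100\ell R)^2$, we are done, because $\ell\le2R^{\ell-2}$.

Otherwise $P^{-1}$ and $E^{-1}$ have real unit eigenvectors $w_-$ and $w_+$, respectively, with eigenvalues below $(100\ell R)^{-2}$. They are orthogonal because $P^{-1}+E^{-1}=\Id$. By \eqref{hyp},
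\[
|w_-^\top Cv|\le\sqrt{P^{-1}[w_-]\,P[Cv]}\le\frac{\|v\|}{100\ell},
\]
and the same bound holds for $w_+^\top(\Id-C)v$. Thus $\|w_\pm^\top(X\mp\Id)\|\le1/(50\ell)$.

Let $w$ be either of the two vectors. In an orthonormal basis starting with $w$,
\[
X=\begin{pmatrix}a&r^\top\\ q&Y\end{pmatrix},\qquad|a|\le2,\quad\|r\|\le\frac1{50\ell},\quad\|q\|\le\|X\|\le2R.
\]
The last bound holds because the norm is at most twice the numerical radius. The numerical range of $Y$ lies in $\cE_h$, and the distance from $\cE_h$ to $\partial\cE'$ is at least $\cosh(h+1/\ell)-\cosh h\ge R/(3\ell)$. Fix $|\zeta|=3$ and put $Y_\zeta=Y+qr^\top/(\zeta-a)$. Since $\|Y_\zeta-Y\|\le R/(25\ell)$, the numerical range of $Y_\zeta$ lies in $\cE'$.

For $x\in\partial\cE'$ we have $\|(x\Id-Y)^{-1}\|\le3\ell/R$, so $s(x)=r^\top(x\Id-Y)^{-1}q$ satisfies $|s(x)|\le1$. The identities
\[
\omega(x)=\big(x-a-s(x)\big)\det(x\Id-Y),\qquad
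\det(x\Id-Y_\zeta)=\Big(1-\frac{s(x)}{\zeta-a}\Big)\det(x\Id-Y)
\]
show that $|\det(x\Id-Y_\zeta)|\le6|\omega(x)|/R$ on $\partial\cE'$. By \eqref{omega} and \eqref{adj}, it follows that $\|\adj(\zeta\Id-Y_\zeta)\|\lesssim R^{\ell-2}M$. Block elimination gives
\[
\adj(\zeta\Id-X)\begin{pmatrix}0\\ v\end{pmatrix}=\begin{pmatrix}r^\top z\\(\zeta-a)z\end{pmatrix},\qquad z=\adj(\zeta\Id-Y_\zeta)v.
\]
So the restrictions of $\adj(\zeta\Id-X)$ to $w_+^\perp$ and to $w_-^\perp$ both have norm $\lesssim R^{\ell-2}M$. As $w_+\in w_-^\perp$, the same is true on the whole space. Now \eqref{gadj} gives $\|g_\pm(X)\|\lesssim R^{\ell-2}$, and \eqref{round} completes the proof.
\end{proof}

\subsection{Incorporating covariates and unbalanced groups}

Lemma~\ref{lem:threshold} makes no use of symmetry, so it also covers random-coefficient regression.

\vspace{2mm}\noindent
{\bf Model RC} (Two-level model with random coefficients). \textit{For $i\in[1:I]$, suppose
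\[
y_i\sim\mathcal N\big(Z_i\{(\Id-C)\vec\mu+\vec\gamma_i\},\Sigma_i\big),\qquad\vec\gamma_i\sim\mathcal N(C\vec\mu,\Sigma_a),
\]
with conditionally independent draws at each level and a flat prior on $\vec\mu$. The $n_i\times\ell$ design matrices $Z_i$ and the positive definite covariance matrices are known. With $E_i=Z_i^\top\Sigma_i^{-1}Z_i$, assume that $E=\sum_iE_i$ is positive definite.}

\begin{Theorem}\label{thm:RC}
In Model RC, if $c\in[0,1]^\ell$ has $\rho(c)\le\rho\in(0,1)$, then some threshold rounding $b$ of $c$ has $\tau(b)\lesssim R^{2\ell}$.
\end{Theorem}

\begin{proof}
The conditional precision of $\vec\mu$ is again $Q_c$, with $P=I\Sigma_a^{-1}$. Its marginal precision $H$ is given by $H[v]=\sum_i\min_{u_i}(\Sigma_a^{-1}[u_i]+E_i[v-u_i])$ and is positive definite. Restricting to $u_1=\dots=u_I$ shows that $H\preceq(P^{-1}+E^{-1})^{-1}$. Hence Lemma~\ref{lem:rate} and \eqref{hyp} hold with this $H$, and Lemma~\ref{lem:threshold} applies.
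\end{proof}

\noindent{\it Remark.} Model S2m is a special case of Model RC. Parts (a) and (c) of Corollary~\ref{cor} therefore remain true when $F_\ell$ is defined over this larger class.

\section{Models in Which Every Indicator Is Slow}

A lower bound has to defeat all $2^\ell$ indicators, and not only the threshold roundings. We place the weights at the extrema of a Chebyshev polynomial, where a parity argument rules out cancellation. The geometric scaling of the Chebyshev coefficients below is the device that makes a tridiagonal matrix non-normal without moving its spectrum, as in \citet{HN}.

\begin{Theorem}\label{thm:lower}
For $\ell=n+1\ge2$ and $0<\rho<1$, we have $F_\ell(\rho)\ge R^{2n}/(12n^2)$ and $F_\ell(\rho)\gtrsim\ell^2\rho$.
\end{Theorem}

\begin{proof}
Index the components by $j=0,\dots,n$. Put $\theta_j=\pi j/n$ and $T_k=(\cos k\theta_j)_j\in\mathbb R^{n+1}$. Every vector has a discrete cosine expansion
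\[
v=\sideset{}{''}\sum_{k=0}^n\hat v_kT_k,\qquad\hat v_k=\frac2n\sideset{}{''}\sum_{j=0}^nv_j\cos k\theta_j,
\]
where the double prime halves the first and last terms. Write $L(v)=\hat v_n=\frac2n\sum''_j(-1)^jv_j$. Let $c^*=(T_0+T_1)/2$ and $C_*=\diag(c^*)$. Then $c^*_0=1$, $c^*_n=0$, and the other entries lie in $(0,1)$.

\vspace{2mm}
\emph{Step 1: a limiting model.} Vectors $u,u'$ with $u_n=0$ and $u'_0=0$ can be written uniquely as
\[
u=\sum_{k=0}^{n-1}\alpha_k(T_k+T_{k+1}),\qquad u'=\sum_{k=0}^{n-1}\beta_k(T_k-T_{k+1}).
\]
Set $P_0[u]=\sum_kR^{2k}\alpha_k^2$ and $E_0[u']=\sum_kR^{2k}\beta_k^2$, and extend both in any way to positive definite forms on $\mathbb R^{n+1}$. Define
\[
H_0[v]=\min\{P_0[u]+E_0[u']:\ u+u'=v,\ u_n=0,\ u'_0=0\}.
\]
In terms of $s_k=\alpha_k+\beta_k$ and $d_k=\alpha_k-\beta_k$, the objective is $\frac12\sum_kR^{2k}(s_k^2+d_k^2)$. The constraints are $s_0=\hat v_0/2$, $d_{n-1}=\hat v_n/2$, and $s_k+d_{k-1}=\hat v_k$ for $0<k<n$. Therefore
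\begin{equation}\label{H0}
H_0[v]=\frac{\hat v_0^2}8+\sum_{k=1}^{n-1}\frac{R^{2k}}{2(1+R^2)}\hat v_k^2+\frac{R^{2n-2}}8\hat v_n^2.
\end{equation}
Next, $C_*T_k=(T_{k-1}+2T_k+T_{k+1})/4$, where $T_{-1}=T_1$ and $T_{n+1}=T_{n-1}$. Thus $u=C_*v$ and $u'=v-C_*v$ have $\alpha_k=(\hat v_k+\hat v_{k+1})/4$ and $\beta_k=(\hat v_k-\hat v_{k+1})/4$, and
\[
P_0[C_*v]+E_0[v-C_*v]=\frac{\hat v_0^2}8+\sum_{k=1}^{n-1}\frac{R^{2k}(1+R^{-2})}8\hat v_k^2+\frac{R^{2n-2}}8\hat v_n^2.
\]
Each middle term is exactly $\cosh^2h$ times its counterpart in \eqref{H0}. With $\eta=R^{2n-2}\sinh^2(h)/8$, we conclude that
\begin{equation}\label{limitbound}
P_0[C_*v]+E_0[v-C_*v]+\eta L(v)^2\le H_0[v]\cosh^2h.
\end{equation}

\vspace{2mm}
\emph{Step 2: positive definite models.} For $0<\varepsilon<1$, let $c^\varepsilon$ be $c^*$ with its last entry replaced by $\varepsilon$, and let $C_\varepsilon=\diag(c^\varepsilon)$. Consider Model S2m with
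\[
P[u]=P_0[u]+\eta\,L(C_\varepsilon^{-1}u)^2,\qquad E[u']=E_0[u']+(u'_0/\varepsilon)^2.
\]
The linear form $L(C_\varepsilon^{-1}u)$ is $(-1)^nu_n/(n\varepsilon)$ plus a form that does not depend on $\varepsilon$. By the Sherman--Morrison formula, as $\varepsilon\to0$ the matrix $P^{-1}$ tends to the covariance of $u\sim\mathcal N(0,P_0^{-1})$ given $u_n=0$. Likewise $E^{-1}$ tends to the covariance of $u'\sim\mathcal N(0,E_0^{-1})$ given $u'_0=0$. The sum of two independent vectors with these conditional laws has precision $H_0$, so $H\to H_0$. Since $c_0^\varepsilon=1$,
\[
Q_{c^\varepsilon}[v]=P_0[C_\varepsilon v]+E_0[v-C_\varepsilon v]+\eta L(v)^2.
\]
By \eqref{limitbound}, $\lim_{\varepsilon\to0}\tau(c^\varepsilon)\le\cosh^2h$.

\vspace{2mm}
\emph{Step 3: parity.} Let $b$ be an indicator. If $b_n=1$, then $Q_b[e_n]=P[e_n]\to\infty$. If $b_0=0$, then $Q_b[e_0]=E[e_0]\to\infty$. In both cases $\tau(b)\to\infty$, so assume that $b_0=1$ and $b_n=0$. Then $Q_b$ does not depend on $\varepsilon$, and $\tau(b)\to\tau_0(b)=\max_{v\ne0}Q_b[v]/H_0[v]$. The sum $\sum''_j(-1)^jb_j$ equals $1/2$ plus an integer, so
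\[
|L(b)|\ge1/n.
\]

We use two test vectors. For $v=\one=T_0$, we have $H_0[v]=1/2$ and $Q_b[v]\ge P_0[b]+E_0[\one-b]$. The coefficient $\alpha_{n-1}$ of $b$ and the coefficient $\beta_{n-1}$ of $\one-b$ both equal $L(b)/2$, so $Q_b[v]\ge R^{2n-2}/(2n^2)$. For $v=c^*$, we have $H_0[v]\le P_0[c^*]=1/4$. Moreover $C_\varepsilon^{-1}\diag(b)c^*=b$, so $Q_b[v]\ge\eta L(b)^2\ge\eta/n^2$. Together these give
\begin{equation}\label{first}
\tau_0(b)\ge\frac{R^{2n-2}}{n^2}\max\Big\{1,\frac{\sinh^2h}2\Big\}\ge\frac{R^{2n-2}\cosh^2h}{3n^2}\ge\frac{R^{2n}}{12n^2}.
\end{equation}

\vspace{2mm}
\emph{Step 4: small rates.} We claim that also $\tau_0(b)\gtrsim n^2\tanh^2h$. This follows from \eqref{first} if $h\ge1$, and from $\tau_0(b)\ge1$ if $nh\le1$. Let $1/n<h<1$, so that $H_0[v]\asymp\sum_{k=0}^nR^{2k}\hat v_k^2$. Let $f_j$ be the multiple of $e_j$ whose cosine coefficient of index $n-m$ is $\cos m\theta_j$ for all $m$. Choose $j$ with $b_j=1$ and $b_{j+1}=0$, and take $v=f_j-f_{j+1}$. Then
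\begin{align*}
H_0[v]&\lesssim R^{2n}\sum_{m\ge0}e^{-2hm}\Big(\frac{\pi m}n\Big)^2\lesssim\frac{R^{2n}}{n^2h^3},\\
Q_b[v]&\ge P_0[f_j]\ge H_0[f_j]\gtrsim R^{2n}\sum_{0\le m\le1/h}\cos^2m\theta_j\gtrsim\frac{R^{2n}}h.
\end{align*}
The last step uses $\cos^2s+\cos^22s\ge7/16$. Hence $\tau_0(b)\gtrsim n^2h^2$, which proves the claim.

Finally, carry out the construction with some $\tilde h<h$ in place of $h$. By Step 2, $\tpart\le\cosh^2h$ for all small $\varepsilon$, so these models enter the supremum defining $F_\ell(\rho)$. Letting $\varepsilon\to0$ and then $\tilde h\uparrow h$ in Steps 3 and 4 gives both bounds.
\end{proof}

\noindent{\it Remark 1.} A large gap requires strong posterior correlation. Suppose that $H$ has condition number $\kappa$ after some diagonal rescaling of the components. Round $c$ at $1/2$, with ties sent either way. The functions $g_\pm$ are then bounded by $2$, so $\|g_\pm(X)\|\le2\sqrt\kappa$, and the argument for \eqref{round} gives $\tau(b)\le8\kappa\,\tau(c)$.

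\vspace{2mm}\noindent
{\it Remark 2.} By \eqref{H0}, the limiting posterior covariance of $\vec\mu$ in our examples is that of a random cosine series with geometrically decaying variances. This is the type of correlation that arises when the components are readings of a very smooth curve.

\section{Computing the Optimal Parametrization}

The continuous problem is convex. By Lemma~\ref{lem:rate} and a Schur complement, $\tau(c)\le s$ if and only if
\begin{equation}\label{sdp}
\begin{pmatrix}sH&C&\Id-C\\ C&P^{-1}&0\\ \Id-C&0&E^{-1}\end{pmatrix}\succeq0.
\end{equation}
Thus the best weights solve the semidefinite program of minimizing $s$ subject to \eqref{sdp} and $c\in[0,1]^\ell$. If an indicator is wanted, checking the threshold roundings of the solution achieves the bound of Theorem~\ref{thm:upper}. Finding a nearly optimal indicator for a given model is a harder task. The next result is in the spirit of the theorem of \citet{Gu} on block diagonalization.

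\begin{Theorem}
Given rational matrices $\Sigma_a,\Sigma_e$ in Model S2m, with entries encoded in binary, it is NP-hard to approximate $\tbin$ within a factor $2^\ell$.
\end{Theorem}

\begin{proof}
We reduce from the NP-complete partition problem \citep{Karp}: given positive integers $z_1,\dots,z_m$ with even sum $2s$, does some subset sum to $s$? Let $\ell=m+2$ and $a=(-s,-s,z_1,\dots,z_m)^\top$, so that $a^\top\one=0$. Call an indicator $b$ \emph{valid} if $b_1=1$, $b_2=0$ and $a^\top b=0$. A valid indicator exists exactly when the answer is yes. Put $A=\|a\|^2+2\ell+3$ and $\delta=1/(2^{\ell+1}\ell A)$, and let
\[
P=aa^\top+\delta(\Id-\one\one^\top/\ell)+\delta^2\Id,\qquad
E=e_1e_1^\top+\delta(\Id-e_2e_2^\top)+\delta^2\Id.
\]
These matrices and their inverses can be computed in polynomial time.

By \eqref{parallel}, $H[\one]\le P[\one]=\ell\delta^2$ and $H[e_2]\le E[e_2]=\delta^2$. If $b_2=1$, then $Q_b[e_2]\ge1$. If $b_1=0$ or $a^\top b\ne0$, then $Q_b[\one]=P[b]+E[\one-b]\ge1$. So every invalid $b$ has $\tau(b)\ge1/(\ell\delta^2)=2^{\ell+1}A/\delta$.

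For a valid $b$, we have $Q_b[\one]\le2\ell\delta$, $Q_b[e_2]=\delta^2$ and $\tr Q_b\le\|a\|^2+2\ell$. Dropping the first terms of $P$ and $E$ gives
\[
H^{-1}\preceq\delta^{-2}\big(\one\one^\top/\ell+e_2e_2^\top\big)+2\delta^{-1}\Id.
\]
Hence
\[
\tau(b)\le\tr(Q_bH^{-1})\le\frac2\delta+1+\frac{2(\|a\|^2+2\ell)}\delta<\frac{2A}\delta.
\]
The values of $\tbin$ in the two cases are therefore separated by a factor greater than $2^\ell$.
\end{proof}

\noindent{\it Remark.} The reduction uses exponentially ill-conditioned matrices. It says nothing about models whose condition numbers are polynomial in $\ell$.

\section{Concluding Remarks}

For uncorrelated components, the centering indicator of Y\&L is within a factor two of the best partial centering. For correlated components, their continuous relaxation can be exponentially faster, and it replaces an NP-hard search by a convex one. The worst-case gap is governed by the Bernstein ellipse that contains the numerical range of the weight matrix. This gives the exact growth rate in $\ell$, the exact exponent of $\tpart$, and the scale $\rho\asymp\ell^{-2}$ up to which rounding keeps the relaxation time bounded.

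Some questions remain. We have not closed the factor $\ell^2$ in \eqref{main}, nor determined whether the exponent in Theorem~\ref{thm:RC} is sharp for $\ell\ge2$. All our results concern one fixed parametrization of a two-level Gaussian model with known covariances. They do not limit samplers that combine several parametrizations, such as that of \citet{YM}. It would also be useful to know how the gap behaves in three-level vector models, where the systematic sampler has three blocks and its rate is no longer a single Rayleigh quotient.

\end{document}
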